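\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wloc}{w_T^{\mathrm{loc}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Smoothness of the Wills functional]{Smoothness of the Wills functional,
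metric entropy and Gaussian suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wills functional, Steiner entire function, metric entropy,
distribution of the supremum, mixed subdivisions}
\subjclass[2020]{60G15, 52A05, 60G70, 26A16}

\begin{abstract}
The Wills functional of the dilates of a compact convex Gaussian-bounded set is
an entire function of the dilation parameter. We determine how much of this
regularity survives without convexity. For every compact Gaussian-bounded set
$T$ with Wills growth exponent $\rho(T)$, the function $r\mapsto W(rT)$ is of
class $C^\beta$ on $(0,\infty)$ for all
\[
\beta<1+\frac1{\rho(T)}.
\]
This threshold is optimal for each value of $\rho(T)$ in $(0,1]$. When
$\rho(T)=0$, the function is infinitely differentiable but can be nowhere
analytic. For $\rho(T)<1$ we prove the same statements, with threshold
$1/\rho(T)$, for the distribution function of the supremum of the isonormal
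process on $T$. In particular, the supremum of any centered Gaussian process with
H\"older continuous covariance on a cube has a $C^\infty$ density on
$(0,\infty)$. The main tool is an approximate Steiner formula whose accuracy is
controlled by metric entropy.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Wills functional and the Steiner entire function}

Let $(X_t)_{t\in H}$ be the isonormal Gaussian process on an
infinite-dimensional separable real Hilbert space $H$. A compact set $T\subset H$
is a \emph{GB-set} if $\E\sup_{t\in T}X_t<\infty$, and a \emph{GC-set} if $X$ has
a continuous modification on $T$. The \emph{Gaussian Wills functional} of $T$ is
\[
W(T):=\E\exp\Bigl(\sup_{t\in T}\bigl[\sqrt{2\pi}\,X_t-\pi\|t\|^2\bigr]\Bigr).
\]
We study the function
\[
f_T(r):=W(rT),\qquad r>0.
\]
For a compact convex GB-set $K$, Tsirelson's Steiner formula \cite{Tsi85} states
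that $f_K(r)=\sum_{j\ge0}V_j(K)r^j$, where the $V_j$ are the intrinsic volumes.
This series is the \emph{Steiner entire function} of \cite{DGZ25}.

Mourtada \cite{Mou25} initiated the study of $W$ on nonconvex sets. Dospolova,
Germanskov and Zaporozhets \cite{DGZ26} attached to every compact GB-set its
\emph{Wills growth exponent}
\[
\rho(T):=\limsup_{r\to\infty}\frac{\log\log f_T(r)}{\log r}\in[0,1].
\]
They proved that it determines both the entropy exponent of $T$ and the critical
H\"older exponent of the sample paths.

The definition of $\rho(T)$ imitates the order of an entire function, so one may
ask whether there is still an entire function behind it. There is some evidence
for this. The function $f_T$ is analytic for every finite-dimensional $T$, and
for the Wiener spiral the explicit formula found in \cite{DGZ26} is entire. How
smooth must $f_T$ be in general?

\subsection{Main results}

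It turns out that $f_T$ may have only finitely many derivatives, and that the
number of derivatives one can guarantee is decided by $\rho(T)$. Thus the growth
of $f_T$ at infinity controls its smoothness at every point.

A function is of class $C^\beta$ on an open interval if it has
$\lfloor\beta\rfloor$ continuous derivatives, the last of which is locally
H\"older of order $\beta-\lfloor\beta\rfloor$. We put $1/0=\infty$. Index sets
have at least two points.

\begin{theoremA}
Let $T\subset H$ be a compact GB-set. Then $f_T$ has a locally Lipschitz
derivative on $(0,\infty)$, and
\[
f_T\in C^\beta(0,\infty)\qquad\text{for every }\ \beta<1+\frac1{\rho(T)}.
\]
For every $\rho\in(0,1]$ there is a compact GC-set $T$ with $\rho(T)=\rho$ such
that $f_T$ is not of class $C^\beta$ on any interval, for any $\beta>1+1/\rho$.
There is also a compact GC-set with $\rho(T)=0$ for which $f_T$ is nowhere
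analytic.
\end{theoremA}

The positive part comes from a quantitative estimate. Let $N(T,\eps)$ be the
covering number of $T$ by closed $\eps$-balls centered in $T$, and let
\[
\wloc(\eps):=\sup_{t_0\in T}\E\sup_{t\in T,\ \|t-t_0\|\le\eps}(X_t-X_{t_0})
\]
be the local Gaussian width. Write
$\Delta_s^kf(r):=\sum_{i=0}^k(-1)^{k-i}\binom ki f(r+is)$.

\begin{theoremB}
Let $T\subset H$ be a compact GB-set, $k\ge2$ an integer, and
$I\subset(0,\infty)$ a compact interval. There is $C=C(T,k,I)$ such that
\[
|\Delta_s^kf_T'(r)|\le
C\Bigl(s\bigl(\wloc(\eps)+\eps\sqrt h\bigr)+(sh)^k+e^{-h}\Bigr)
\]
for all $r\in I$, $0<s\le1$, $\eps>0$ and $h\ge\max\{2,\log N(T,\eps)\}$.
\end{theoremB}

The same method applies to the distribution function of the supremum,
\[
p_T(r):=\PP\Bigl(\sup_{t\in T}X_t\le r\Bigr),\qquad r>0,
\]
for which the threshold is smaller by exactly one.

\begin{theoremC}
Let $T\subset H$ be a compact GB-set with $\rho(T)<1$. Then
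\[
p_T\in C^\beta(0,\infty)\qquad\text{for every }\ \beta<\frac1{\rho(T)}.
\]
For every $\rho\in(0,1)$ there is a compact GC-set $T$ with $\rho(T)=\rho$ such
that $p_T$ is not of class $C^\beta$ on any interval, for any $\beta>1/\rho$.
There is also a compact GC-set with $\rho(T)=0$ for which $p_T$ is nowhere
analytic.
\end{theoremC}

\begin{corollary}\label{cor:holder}
Let $(Y_u)_{u\in[0,1]^d}$ be a continuous centered Gaussian process with
$\E|Y_u-Y_v|^2\le C|u-v|^\alpha$ for some $C,\alpha>0$. Then the laws of
$\sup_uY_u$ and $\sup_u|Y_u|$ have infinitely differentiable densities on
$(0,\infty)$.
\end{corollary}

\begin{remark}
The thresholds describe the worst set with a given value of $\rho$. An individual
set can do much better: convex sets realize all values of $\rho$ \cite{DGZ25},
and for them $f_T$ is entire. For $0<\rho<1$ we make no claim at the threshold
itself.
\end{remark}

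\subsection{Relation to earlier work and organization of the paper}

The results of \cite{Mou25,DGZ26} on nonconvex sets concern the size of $W(rT)$
and inequalities for it. We know of no earlier study of its higher smoothness in
infinite dimensions.

More is known about $p_T$. Tsirelson \cite{Tsi75} proved that, to the right of
the lower end of its support, the law of a bounded Gaussian supremum has a density
which is continuous apart from at most countably many downward jumps. The results
on higher smoothness that we know of require additional structure. Aza\"is and
Wschebor \cite{AW01} obtain a $C^k$ distribution function for one-parameter
processes with $C^{2k}$ paths under nondegeneracy assumptions. Malliavin calculus
gives a smooth density on $(0,\infty)$ for particular processes, among them the
Brownian sheet \cite{FN95} and fractional Brownian motion \cite{LZN03}.
Corollary~\ref{cor:holder} contains these last two results and needs no
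nondegeneracy. Our method is limited to centered processes and positive levels.

Here is the idea of the proof. For finite $T$, a dilation by $1+s$ amounts to
replacing a convex polyhedral function $F^*$ by $F^*+sF^*$. We use $F^*+sG$
instead, where $G$ is the maximum of only $e^{O(h)}$ affine minorants of $F^*$,
with slopes of length $O(\sqrt h)$. The new family satisfies an exact expansion of
Steiner type with nonnegative terms, which is well behaved for $s\le1/h$. Metric
entropy shows that so few minorants are enough.

The expansion is an instance of the mixed subdivision of a Minkowski sum
\cite{Bet92}. Bounding its terms by the total Gaussian mass is in the spirit of
Nazarov's estimate for the Gaussian surface area of a polytope, presented in
\cite{KOS08}. Our examples use almost deterministic maxima of independent
variables, a familiar source of irregular laws of suprema; see \cite{Tsi75,Lif95}.

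Section~\ref{sec:prelim} lists the known facts that we use.
Section~\ref{sec:main} proves Theorem~B, then the positive parts of Theorems~A
and~C, and finally their sharpness. Appendix~\ref{app:examples} contains the proof
of Corollary~\ref{cor:holder} and some examples.

\section{Preliminaries}\label{sec:prelim}

We work with separable modifications. The letter $Z$ denotes a standard Gaussian
vector in $\R^n$, and $\varphi$ its density.

\subsection{Entropy and local Gaussian widths}

Let $\eta(T):=\limsup_{\eps\to0}\log\log N(T,\eps)/\log(1/\eps)$. By
\cite[Theorems~A and~2.5]{DGZ26}, every compact GB-set satisfies
\begin{equation}\label{eq:exponents}
\frac1{\rho(T)}=\frac12+\frac1{\eta(T)},
\end{equation}
and, whenever $\eta(T)<\eta<2$,
\begin{equation}\label{eq:power}
\log N(T,\eps)\le\eps^{-\eta},\qquad \wloc(\eps)\le C\eps^{1-\eta/2}
\qquad\text{for all small }\eps.
\end{equation}

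\subsection{The Gaussian Wills functional}

It is convenient to rescale the argument and put
\[
g_T(r):=f_T\bigl(r/\sqrt{2\pi}\bigr)
=\E\exp\Bigl(\sup_{t\in T}\bigl[rX_t-\tfrac12r^2\|t\|^2\bigr]\Bigr).
\]
By \cite[Proposition~2.10]{DGZ26}, this quantity is monotone in $T$, invariant
under translations, and subadditive over unions, and
\begin{equation}\label{eq:expbound}
1\le g_T(r)\le\exp\bigl(r\,\E\sup\nolimits_{t\in T}X_t\bigr).
\end{equation}
If finite sets $A_m$ increase to a dense subset of $T$, then $g_{A_m}\to g_T$ and
$p_{A_m}\to p_T$ pointwise. If $A$ and $A'$ lie in orthogonal subspaces,
independence gives
\begin{equation}\label{eq:product}
g_{A+A'}=g_A\,g_{A'},\qquad p_{A\cup A'}=p_A\,p_{A'}.
\end{equation}
If $T$ lies on a sphere with center $t_0$ and radius $R_0$, translation invariance
gives
\begin{equation}\label{eq:sphere}
g_T(r)=e^{-r^2R_0^2/2}\,\E\exp\bigl(r\sup\nolimits_{t\in T}X_{t-t_0}\bigr).
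\end{equation}

\subsection{Gaussian estimates}

For a $\sigma$-Lipschitz function $\psi$, the Gaussian concentration inequality
\cite[Chapter~5]{BLM13} states that
$\E e^{\lambda(\psi(Z)-\E\psi(Z))}\le e^{\lambda^2\sigma^2/2}$ for all real
$\lambda$. Hence $\PP(\psi(Z)>\E\psi(Z)+u)\le e^{-u^2/(2\sigma^2)}$ for $u>0$, and
for $N$ such functions
\begin{equation}\label{eq:max}
\E\max_{i\le N}\psi_i(Z)\le\max_{i\le N}\E\psi_i(Z)+\sigma\sqrt{2\log N}.
\end{equation}
The maximum $M$ of $N\ge2$ independent standard Gaussian variables satisfies
\begin{equation}\label{eq:iid}
\E M\asymp\sqrt{\log N},\qquad \operatorname{Var}M\le C/\log N;
\end{equation}
see, for instance, \cite{Cha14}.

\subsection{Finite differences}

We use the classical description of H\"older classes by moduli of smoothness
\cite[Chapters~2 and~6]{DL93}.

\begin{proposition}\label{prop:differences}
Let $f$ be continuous on an open interval, and let $0<\beta'<k$. If
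$\Delta_s^kf=O(s^{\beta'})$ locally uniformly as $s\downarrow0$, then
$f\in C^\beta$ for all $\beta<\beta'$. Conversely, if $f\in C^{\beta'}$, then
$\Delta_s^kf=O(s^{\beta'})$ locally uniformly.
\end{proposition}

\section{Main results}\label{sec:main}

In the first two subsections we fix a compact GB-set $T$ containing $0$, an
integer $k\ge2$ and a number $\gamma>0$, and put $R:=\max_{t\in T}\|t\|$. Let
$A\subset T$ be a finite set containing $0$. We identify its linear span with
$\R^n$ and write
\[
K:=\conv A,\qquad \|z\|_A:=\max_{t\in A}|\la z,t\ra|.
\]
In these two subsections, constants $C$ depend only on $T$, $k$ and $\gamma$. In
particular, they do not depend on $A$ or $n$. By Gaussian concentration, each
exponential moment of $\|Z\|_A$ is bounded uniformly in $A$.

\subsection{Stability of convex functions}

The derivative of $g_A$ involves the gradient of a convex function. We first show
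that averages of such gradients are stable under perturbations of the function,
with a linear and dimension-free bound. Call a convex function $U$ on $\R^n$
\emph{admissible} if all its subgradients lie in $K$ and $0\le U\le\|\cdot\|_A+1$.

\begin{lemma}\label{lem:stability}
Let $\Psi(u,v)$ be a smooth function on $[0,\infty)\times[0,R^2]$ whose partial
derivatives of orders $0,1,2$ are bounded in absolute value by
$\Lambda e^{\gamma u}$. For admissible $U_0,U_1$ and every $\delta>0$,
\[
\bigl|\E\Psi(U_1,\|\nabla U_1\|^2)-\E\Psi(U_0,\|\nabla U_0\|^2)\bigr|
\le C\Lambda\Bigl(\delta+\PP(|U_1-U_0|\ge\delta)^{1/2}\Bigr),
\]
where all functions are evaluated at $Z$.
\end{lemma}

\begin{proof}
Convolution with a smooth probability density of small support preserves
admissibility, with the upper bound $\|\cdot\|_A+2$. As the support shrinks, the
functions converge uniformly and their gradients converge almost everywhere. So we
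may assume that $U_0,U_1$ are smooth, with bounded second derivatives.

Put $D=U_1-U_0$ and $U=U_0+\theta D$ for $0\le\theta\le1$. Then
\[
\frac d{d\theta}\E\Psi(U,\|\nabla U\|^2)
=\E\bigl[\Psi_uD+\la V,\nabla D\ra\bigr],\qquad V:=2\Psi_v\nabla U.
\]
Let $\bar D=\max\{-\delta,\min\{D,\delta\}\}$. Since $|D|\le\|\cdot\|_A+2$ and
$\|\nabla D\|\le2R$, the Cauchy--Schwarz inequality shows that replacing $D$ by
$\bar D$ changes the right-hand side by at most
$C\Lambda\,\PP(|D|\ge\delta)^{1/2}$. After this replacement, Gaussian integration
by parts turns it into
\[
\E\bigl[\bar D\,\bigl(\Psi_u+\la Z,V\ra-\operatorname{div}V\bigr)\bigr].
\]
We have $|\la Z,\nabla U\ra|\le\|Z\|_A$, so the first two terms contribute at most
$C\Lambda\delta$. Next,
\[
\operatorname{div}V=2\Psi_{uv}\|\nabla U\|^2
+4\Psi_{vv}\la\nabla^2U\,\nabla U,\nabla U\ra+2\Psi_v\tr\nabla^2U.
\]
The matrix $\nabla^2U$ is positive semidefinite, whence
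$|\operatorname{div}V|\le C\Lambda e^{\gamma U}(1+\tr\nabla^2U)$. A second
integration by parts gives
\[
\E\,e^{\gamma U}\tr\nabla^2U
=\E\,e^{\gamma U}\bigl(\la Z,\nabla U\ra-\gamma\|\nabla U\|^2\bigr)
\le\E\,e^{\gamma U}\|Z\|_A\le C.
\]
Thus the third term also contributes at most $C\Lambda\delta$. Integration over
$\theta$ completes the proof.
\end{proof}

\subsection{From metric entropy to polynomial approximation}

Let $(b_t)_{t\in A}$ be arbitrary nonnegative numbers with $b_0=0$. The functions
\begin{equation}\label{eq:Fr}
F_r(z):=\max_{t\in A}\bigl(\la z,t\ra-rb_t\bigr),\qquad r>0,
\end{equation}
are admissible. For almost every $z$ the maximum is attained at a single point,
which is $\nabla F_r(z)$. The constants below do not depend on the numbers $b_t$.

\begin{proposition}\label{prop:key}
Let $\eps>0$, $h\ge\max\{2,\log N(T,\eps)\}$ and
$a:=2\wloc(\eps)+3\eps\sqrt h$. Let $\Psi(s,u,v)$ be a smooth function on
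$[0,1]\times[0,\infty)\times[0,R^2]$ whose partial derivatives of orders
$0,\dots,k$ are bounded in absolute value by $\Lambda e^{\gamma u}$. Put
\[
J(s):=\E\Psi\bigl(s,F_{1+s}(Z),\|\nabla F_{1+s}(Z)\|^2\bigr).
\]
Then there is a polynomial $P$ of degree less than $k$ such that
\[
|J(s)-P(s)|\le C\Lambda\bigl(sa+(sh)^k+e^{-h}\bigr),\qquad 0\le s\le1/h.
\]
\end{proposition}

\begin{proof}
Since $J$ is continuous, it suffices to consider $s>0$. Write $F=F_1$. Its convex
conjugate equals $+\infty$ outside $K$, and for $y\in K$
\begin{equation}\label{eq:conjugate}
F^*(y)=\min\Bigl\{\sum_{t\in A}\alpha_tb_t:\ \alpha_t\ge0,\
\sum_t\alpha_t=1,\ \sum_t\alpha_tt=y\Bigr\}.
\end{equation}
Moreover, $F_r=(rF^*)^*$. For each $y\in K$ choose a minimizer in
\eqref{eq:conjugate} that is a vertex of the feasible polytope. Its support $S_y$
is affinely independent. The relation $x\in\partial F^*(y)$ means that
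$F(x)=\sum_t\alpha_t(\la x,t\ra-b_t)$, so
\begin{equation}\label{eq:face}
\partial F^*(y)=\{x:\ \la x,t\ra-b_t=F(x)\text{ for all }t\in S_y\}.
\end{equation}

\medskip\noindent\emph{Step 1: a small family of affine minorants.}
A minimal $\eps$-cover of $T$ partitions $A$ into at most $e^h$ classes, each of
diameter at most $2\eps\le a/\sqrt h$. Let $\omega(z)$ be the maximum of
$\la z,t-t'\ra$ over all pairs $t,t'$ in a common class. This function is
$(a/\sqrt h)$-Lipschitz, and \eqref{eq:max} gives $\E\omega(Z)\le a$. In each
class choose a \emph{representative} at which $b$ is smallest.

Put $m=2k$, $\lambda=\sqrt{2m+4}$ and $a_1=(3+\lambda)a$. For an $m$-tuple
$\mathbf u=(u_1,\dots,u_m)$ of representatives, repetitions allowed, consider the
closed convex set
\[
E_{\mathbf u}:=\{x:\ F(x)\le\la x,u_i\ra-b_{u_i}+a_1\text{ for }i=1,\dots,m\}.
\]
If it is nonempty, let $q_{\mathbf u}$ be its point nearest to the origin. Define
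\[
Q:=\{0\}\cup\{q_{\mathbf u}:\ \|q_{\mathbf u}\|\le2\lambda\sqrt h\},\qquad
G(y):=\max_{q\in Q}\bigl(\la q,y\ra-c_q\bigr),
\]
where the numbers $c_q\in[F(q),F(q)+\min\{a,1\}]$ are chosen in Step~2. Then
$|Q|\le1+e^{mh}$ and $-1\le G\le F^*$. For $0<s\le1/h$ put
\[
\widetilde F_s(z):=(F^*+sG)^*(z)=\max_{y\in K}\bigl(\la z,y\ra-F^*(y)-sG(y)\bigr).
\]
This polyhedral function satisfies $F_{1+s}\le\widetilde F_s\le\|\cdot\|_A+1$ and
is admissible.

\medskip\noindent\emph{Step 2: a formula of Steiner type.}
We choose $(c_q)$ so that, for every $y\in K$, the direction spaces of the
polyhedra $\partial F^*(y)$ and $\partial G(y)$ meet only at $0$. By
\eqref{eq:face}, the first space lies in $(S_y-S_y)^\perp$. The second is spanned
by $Q_y-Q_y$, where $Q_y$ is the set of maximizers in the definition of $G(y)$.

Consider any nonempty sets $S\subset A$ and $Q'\subset Q$ for which
$(S-S)^\perp$ contains a nonzero vector $v=\sum_{q\in Q'}\nu_qq$ with
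$\sum_q\nu_q=0$, and fix one such family $(\nu_q)$. If $(S,Q')=(S_y,Q_y)$ for some
$y$, then
\[
\sum_{q\in Q'}\nu_qc_q=\la v,y\ra=\la v,t\ra\qquad(t\in S).
\]
This confines $(c_q)$ to a hyperplane that depends only on $(S,Q')$. There are
finitely many pairs, so we can choose $(c_q)$ outside all these hyperplanes.

Now $y\in\partial\widetilde F_s(z)$ if and only if
$z\in\partial F^*(y)+s\,\partial G(y)$. The dimension of this Minkowski sum does
not depend on $s>0$. Let $\mathcal Y$ be the set of $y$ for which it equals $n$.
The corresponding sums are the domains of linearity of $\widetilde F_s$. Hence
$\mathcal Y$ is finite, and these sums tile $\R^n$ up to a null set. For
$y\in\mathcal Y$ the two direction spaces are complementary. Writing
$j=j(y):=\dim\partial G(y)$, we get from \eqref{eq:face} that
\begin{equation}\label{eq:support}
|S_y|\le j+1.
\end{equation}
The map $(x,q)\mapsto x+sq$ is a bijection from
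$\partial F^*(y)\times\partial G(y)$ onto the corresponding tile. Its Jacobian is
$d_ys^j$, where $d_y>0$ does not depend on $s$.

Let $\mu$ be the measure on triples $(x,q,y)$ which, for each $y\in\mathcal Y$, is
$d_y$ times the product of the Lebesgue measures on $\partial F^*(y)$ and
$\partial G(y)$. It does not depend on $s$. We have shown that
\begin{equation}\label{eq:steiner}
d\PP_s:=s^{j}\varphi(x+sq)\,d\mu
\end{equation}
is a probability measure, under which $z=x+sq$ is standard Gaussian and, almost
surely,
\begin{equation}\label{eq:values}
\nabla\widetilde F_s(z)=y,\qquad \widetilde F_s(z)=F(x)+s\zeta,\qquad
\zeta:=\la q,y\ra-G(y).
\end{equation}
Here $q\in\conv Q$, so $\|q\|\le2\lambda\sqrt h$. The number $\zeta$ is a convex
combination of the numbers $c_{q'}$, $q'\in Q_y$, so $0\le\zeta\le C\sqrt h$.

\medskip\noindent\emph{Step 3: polynomial approximation for $\widetilde F_s$.}
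Put $\theta=sh\in(0,1]$ and $\xi=\la x,q\ra/h$. By \eqref{eq:steiner},
\[
\frac{d\PP_s}{d\PP_{1/h}}=\theta^jD(\theta),\qquad
D(\theta):=\exp\Bigl((1-\theta)\xi+(1-\theta^2)\frac{\|q\|^2}{2h^2}\Bigr).
\]
On $[0,1]$, the function $D$ and its first $k$ derivatives are bounded by
$Ce^{2|\xi|}$. Under $\PP_{1/h}$, with $z=x+q/h$, we have
\[
|\xi|\le h^{-1}\max_{q'\in Q}|\la z,q'\ra|+C.
\]
The right-hand side is a $C$-Lipschitz function of $z$, and by \eqref{eq:max} its
mean is at most $C$. Hence $\E_{1/h}e^{4|\xi|}\le C$. In particular,
\begin{equation}\label{eq:tail}
\PP_s(j\ge m)\le C(sh)^m.
\end{equation}

Define $\widetilde J(s)$ in the same way as $J(s)$, with $\widetilde F_s$ in place
of $F_{1+s}$. By \eqref{eq:values},
\[
\widetilde J(s)=\E_{1/h}\bigl[\theta^j\,\Xi(\theta)\bigr],\qquad
\Xi(\theta):=D(\theta)\,\Psi\Bigl(\frac\theta h,\,
F(x)+\frac{\theta\zeta}h,\,\|y\|^2\Bigr).
\]
We have $\zeta/h\le C$ and
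$0\le F(x)+\theta\zeta/h\le\widetilde F_{1/h}(z)\le\|z\|_A+1$. Therefore $\Xi$ and
its first $k$ derivatives are bounded on $[0,1]$ by
$C\Lambda e^{2|\xi|+\gamma\|z\|_A}$, a variable with expectation at most
$C\Lambda$. The event $\{j\ge k\}$ thus contributes at most $C\Lambda\theta^k$ in
absolute value. The contribution of $\{j<k\}$ is a function of $\theta\in[0,1]$
whose $k$th derivative is bounded by $C\Lambda$. Its Taylor polynomial at $0$
gives a polynomial $P$ of degree less than $k$ with
\begin{equation}\label{eq:taylor}
|\widetilde J(s)-P(s)|\le C\Lambda(sh)^k,\qquad 0<s\le1/h.
\end{equation}

\medskip\noindent\emph{Step 4: comparison of $\widetilde F_s$ and $F_{1+s}$.}
We now work under $\PP_s$, with $z=x+sq$. Consider the event
\[
j<m,\qquad \omega(z)\le3a,\qquad
\la z,q_{\mathbf u}\ra\le\lambda\sqrt h\,\|q_{\mathbf u}\|
\ \text{ whenever }E_{\mathbf u}\ne\varnothing.
\]
By \eqref{eq:tail}, concentration and the union bound, it fails with probability
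at most
\[
C(sh)^{2k}+e^{-2h}+e^{mh-\lambda^2h/2}=C(sh)^{2k}+2e^{-2h}.
\]
Suppose that it occurs. Since $s\le1/2$, we have $\|z-x\|\le\lambda\sqrt h$, and
so $\omega(x)\le a_1$. Let $t\in S_y$, and let $u$ be its representative. By
\eqref{eq:face}, $t$ attains the maximum defining $F(x)$. Also $b_u\le b_t$ and
$|\la x,t-u\ra|\le a_1$. Hence
\begin{equation}\label{eq:rep}
\la x,u\ra-b_u\ge F(x)-a_1,\qquad b_t\le b_u+a_1.
\end{equation}
By \eqref{eq:support}, the representatives of the points of $S_y$ can be listed as
an $m$-tuple $\mathbf u$, and \eqref{eq:rep} shows that $x\in E_{\mathbf u}$. The
nearest point property gives
\[
\|q_{\mathbf u}\|^2\le\la x,q_{\mathbf u}\ra
\le\la z,q_{\mathbf u}\ra+\|z-x\|\,\|q_{\mathbf u}\|
\le2\lambda\sqrt h\,\|q_{\mathbf u}\|.
\]
Thus $q_{\mathbf u}\in Q$. For $t$ and $u$ as above we have
$|\la q_{\mathbf u},t-u\ra|\le2\lambda a$. Together with \eqref{eq:rep} and
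$q_{\mathbf u}\in E_{\mathbf u}$, this yields
\[
\la q_{\mathbf u},t\ra-b_t\ge\la q_{\mathbf u},u\ra-b_u-2\lambda a-a_1
\ge F(q_{\mathbf u})-2\lambda a-2a_1.
\]
Averaging over $t\in S_y$ with the weights from \eqref{eq:conjugate}, we obtain
$G(y)\ge F^*(y)-Ca$. Consequently,
\[
F_{1+s}(z)\le\widetilde F_s(z)=\la z,y\ra-F^*(y)-sG(y)\le F_{1+s}(z)+Csa.
\]
Lemma~\ref{lem:stability}, with $\delta=2Csa$, now gives
$|J(s)-\widetilde J(s)|\le C\Lambda(sa+(sh)^k+e^{-h})$. Combining this with
\eqref{eq:taylor} proves the proposition.
\end{proof}

\subsection{From Wills growth to smoothness}

From now on, constants may also depend on a compact interval $I\subset(0,\infty)$
containing $r$.

\begin{proof}[Proof of Theorem B]
It suffices to prove the estimate for $g_T$. Translate $T$ so that $0\in T$, let
$A\subset T$ be a finite set containing $0$, and take $b_t=\|t\|^2/2$ in
\eqref{eq:Fr}. Then $g_A(r)=\E e^{rF_r(Z)}$, and
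$\partial_rF_r=-\|\nabla F_r\|^2/2$ almost everywhere. Hence
\begin{equation}\label{eq:derivative}
g_A'(r)=\E\Psi_r\bigl(F_r(Z),\|\nabla F_r(Z)\|^2\bigr),\qquad
\Psi_r(u,v):=e^{ru}\Bigl(u-\frac{rv}2\Bigr).
\end{equation}
Since $|F_r-F_{r'}|\le R^2|r-r'|/2$, Lemma~\ref{lem:stability} shows that the
functions $g_A'$ are bounded and Lipschitz on compact intervals, uniformly in $A$.
Let $A$ increase to a dense subset of $T$. By the Arzel\`a--Ascoli theorem, $g_T$
has a locally Lipschitz derivative, and $g_A'\to g_T'$ locally uniformly.

Fix $r\in I$. If $ks/r>1/h$, then $(sh)^k$ is bounded below and the estimate is
trivial. Otherwise, apply Proposition~\ref{prop:key} with the weights $rb_t$ and
the function $(\sigma,u,v)\mapsto\Psi_{r(1+\sigma)}(u,v)$. By
\eqref{eq:derivative}, $J(\sigma)=g_A'(r+r\sigma)$. Take the $k$th difference at
the points $\sigma=is/r$, $i=0,\dots,k$. It annihilates $P$, so
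\[
|\Delta_s^kg_A'(r)|\le C\bigl(sa+(sh)^k+e^{-h}\bigr).
\]
It remains to pass to the limit in $A$.
\end{proof}

\begin{proof}[Proof of the positive part of Theorem A]
We have just seen that $f_T'$ is locally Lipschitz, which settles the case
$\rho(T)=1$. Let $\rho(T)<1$ and $1<\beta<1/\rho(T)$. By \eqref{eq:exponents}, we
can choose $\eta\in(\eta(T),2)$, then $\vartheta\in(0,1)$, and then an integer
$k$, such that
\[
\beta':=1+(1-\vartheta)\Bigl(\frac1\eta-\frac12\Bigr)>\beta,\qquad
k\vartheta>\beta'.
\]
For small $s$ take $h=s^{\vartheta-1}$ and $\eps=h^{-1/\eta}$. By
\eqref{eq:power}, $h\ge\log N(T,\eps)$ and $a\le Ch^{1/2-1/\eta}$. Therefore
\begin{equation}\label{eq:rate}
sa+(sh)^k+e^{-h}\le Cs^{\beta'}.
\end{equation}
Theorem~B and Proposition~\ref{prop:differences} give $f_T'\in C^\beta(0,\infty)$.
\end{proof}

\begin{proof}[Proof of the positive part of Theorem C]
Adding the origin to $T$ changes neither $\eta(T)$ nor $p_T$ on $(0,\infty)$, so
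assume that $0\in T$. Choose $\beta,\beta',k,h,\eps$ as in the preceding proof.
For a finite set $A\subset T$ containing $0$, take $b_0=0$ and $b_t=1$ for
$t\ne0$. Then $F_r(z)=(\max_{t\in A}\la z,t\ra-r)_+$.

Let $\chi\colon[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on
$[1,\infty)$. Put $\tau=1/\log(1/s)$ and $\Psi(v)=\chi(v/\tau^2)$. The gradient of
$F_r$ is zero when the maximum is less than $r$. When the maximum exceeds $r$, the
gradient is almost surely the maximizer. For small $s$ we have
$\wloc(\tau)\le r/2$, and concentration gives
\[
0\le\E\Psi(\|\nabla F_r(Z)\|^2)-p_A(r)
\le\PP\Bigl(\sup_{t\in T,\ \|t\|\le\tau}X_t>r\Bigr)\le e^{-r^2/(8\tau^2)}.
\]
The last expression decays faster than any power of $s$. Apply
Proposition~\ref{prop:key} with the weights $rb_t$ and $\Lambda=C\tau^{-2k}$, and
take differences as in the proof of Theorem~B. This is allowed for small $s$
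because $sh\to0$. By \eqref{eq:rate},
\[
|\Delta_s^kp_A(r)|\le Cs^{\beta'}\log^{2k}(1/s),\qquad r\in I,
\]
uniformly in $A$. The same bound holds for $p_T$ by passing to the limit. If the
monotone function $p_T$ had a jump at $r_0>0$, then $|\Delta_s^kp_T(r_0-s/2)|$
would tend to the size of this jump. So $p_T$ is continuous, and
Proposition~\ref{prop:differences} gives $p_T\in C^\beta(0,\infty)$.
\end{proof}

\subsection{Sharpness of the exponents}

The building block consists of three collinear points, one of which is replaced by
a small regular simplex with $N$ vertices. The maximum over the simplex is almost
deterministic. As a result, one of the three competitors enters or leaves abruptly
as $r$ crosses a window of length about $1/\log N$.

To treat both theorems at once, let $(\phi,\nu)$ stand for either $(p,1)$ or
$(g,2)$.

\begin{lemma}\label{lem:block}
Fix $r_*>0$, $0<L\le1$, $\kappa>0$, an integer $k>\kappa+2$, and a positive
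function $\Pi\in C^\infty(0,\infty)$. Put
\[
h=\log N,\qquad \ell=h^{-\kappa},\qquad \delta=h^{-1}\log h.
\]
There are $c>0$, finite sets $A=A_N$ containing $0$, and points $r_N\to r_*$ such
that, for all large $N$:
\begin{enumerate}
\item $\E\max_{t\in A}|X_t|\le L$;
\item $\log g_A(r)\le\min\{rL,\log3\}+\min\{h,rr_*\ell\}$ for all $r>0$;
\item $|\Delta_\delta^k(\Pi\phi_A)(r_N)|\ge c\,\ell\delta^\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof constants may depend on everything except $N$. Let $e_0,\dots,e_N$
be orthonormal, and put $\xi=X_{e_0}$, $M=\max_{1\le i\le N}X_{e_i}$ and
$Y=r_*M/\E M$. The variables $\xi$ and $Y$ are independent, and by \eqref{eq:iid},
\begin{equation}\label{eq:Y}
\E(Y-r_*)^2\le Ch^{-2}=o(\delta^2).
\end{equation}
We take $A=\{0,Le_0\}\cup A'$, where $A'=\{xe_0+\tau e_i:1\le i\le N\}$ and
\[
(x,\tau)=\Bigl(L(1-\ell),\frac{\ell r_*}{\E M}\Bigr)\ \text{ if }\phi=p,\qquad
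(x,\tau)=\Bigl(-\ell,\frac{L\ell r_*}{2\,\E M}\Bigr)\ \text{ if }\phi=g.
\]
In both cases $\E\max_A|X_t|\le L\,\E|\xi|+O(\ell)$, which gives (1).
Subadditivity and \eqref{eq:expbound} give $g_A\le2+g_{A'}\le3g_{A'}$ and
$g_{A'}(r)\le\min\{N,e^{rr_*\ell}\}$, and also $g_A(r)\le e^{rL}$. This proves
(2).

\emph{The case $\phi=p$.} Let $\Phi$ be the standard normal distribution function.
For $r>0$,
\[
p_A(r)=\PP\bigl(L\xi\le r,\ L(1-\ell)\xi+\ell Y\le r\bigr)
=\E\,\Phi\Bigl(\frac rL-\frac{\ell\,(Y-r)_+}{L(1-\ell)}\Bigr).
\]
Write $p_A(r)=\Phi(r/L)-\Gamma(r)$. For $r\ge r_*$ we have
$0\le\Gamma(r)\le C\ell\,\E|Y-r_*|=o(\ell\delta)$. For $r=r_*-\delta$,
\eqref{eq:Y} shows that $Y-r\ge\delta/2$ with probability tending to one, so
$\Gamma(r)\ge c\ell\delta$. Take $r_N=r_*-\delta$. In the $k$th difference of
$\Pi\Gamma$, the term at the first point dominates all the others. The $k$th
difference of $\Pi(r)\Phi(r/L)$ is $O(\delta^k)=o(\ell\delta)$. This proves (3).

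\emph{The case $\phi=g$.} Put $\ell'=\ell+\tau^2/\ell=O(\ell)$. The expression
$rX_t-r^2\|t\|^2/2$ vanishes at $t=0$. Its value at $Le_0$ and its maximum over
$A'$ are, respectively,
\[
\Theta_1=rL\Bigl(\xi-\frac{rL}2\Bigr),\qquad
\Theta_2=r\ell\Bigl(\frac{LY-r\ell'}2-\xi\Bigr).
\]
Therefore
\[
g_A(r)=g_{A\setminus\{0\}}(r)+\Gamma(r),\qquad
\Gamma(r):=\E\bigl(1-e^{\max\{\Theta_1,\Theta_2\}}\bigr)_+.
\]
The set $A\setminus\{0\}$ lies on a sphere of radius at most $L$ centered at
$\frac{L^2-\ell^2-\tau^2}{2(L+\ell)}e_0$. By \eqref{eq:sphere} and (1), each
derivative of $g_{A\setminus\{0\}}$ is bounded near $r_*$, uniformly in $N$. So
the $k$th difference of $\Pi g_{A\setminus\{0\}}$ is
$O(\delta^k)=o(\ell\delta^2)$.

Both $\Theta_1$ and $\Theta_2$ are negative exactly when $\xi$ lies in the open
interval with right endpoint $rL/2$ and length $D_+$, where
\[
D=\frac{L+\ell'}2(r-\bar r)-\frac L2(Y-r_*),\qquad
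\bar r:=\frac{Lr_*}{L+\ell'}\to r_*.
\]
On this interval $1-e^{\Theta_2}\le r\ell D$. Hence, for $r\le\bar r$,
\eqref{eq:Y} gives
\[
0\le\Gamma(r)\le r\ell\,\E D_+^2=o(\ell\delta^2).
\]
For $r=\bar r+\delta$ we have $L\delta/4\le D\le L\delta$ with probability tending
to one. On the middle third of the interval, both $\Theta_1$ and $\Theta_2$ are
then at most $-r\ell D/3$, and the density of $\xi$ is bounded below. So
$\Gamma(\bar r+\delta)\ge c\ell\delta^2$. Take $r_N=\bar r-(k-1)\delta$. In the
$k$th difference of $\Pi\Gamma$, the term at the last point dominates, and (3)
follows.
\end{proof}

\begin{proof}[Proof of the sharpness statements in Theorems A and C]
Let $\rho\in[0,1]$. Choose numbers $\kappa_m\in(0,\infty)$ tending to
$1/\rho-1\in[0,\infty]$ and integers $k_m>\kappa_m+4$. If $\rho>0$, take $k_m=k$
independent of $m$. Let $r_m^*\in(0,m]$ be a sequence that visits every open
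subinterval of $(0,\infty)$ infinitely often.

We construct finite sets $A_1,A_2,\dots$ in mutually orthogonal subspaces. At
stage $m$, choose $L_m\le2^{-m}$ and apply Lemma~\ref{lem:block} with
$r_m^*,L_m,\kappa_m,k_m$ and $\Pi=\prod_{i<m}\phi_{A_i}$. This function is
positive, and it is smooth by the positive parts of the theorems, because finite
sets have $\rho=0$. Take $N$ so large that the resulting $h_m$, $\delta_m$, $r_m$
satisfy
\[
h_m\ge2^m,\qquad |r_m-r_m^*|\le1/m,\qquad \delta_m^{-1}\ge m^{k_m+1}k_m!,
\]
and that $\psi=\prod_{i\le m}\phi_{A_i}$ satisfies
\begin{equation}\label{eq:rough}
|\Delta_{\delta_m}^{k_m}\psi(r_m)|\ge\delta_m^{\,\nu+\kappa_m+1/m}
\end{equation}
with strict inequality. This is possible because
$c\,\ell\delta^\nu=\delta^{\nu+\kappa_m+o(1)}$ as $N\to\infty$.

Property (1) implies $1\le g_{A_m}(r)\le e^{rL_m}$ and
$1-L_m/r\le p_{A_m}(r)\le1$. We may therefore choose each $L_m$ so small that the
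finitely many strict inequalities from earlier stages survive multiplication by
$\phi_{A_m}$. Then $\psi=\prod_{i\ge1}\phi_{A_i}$ satisfies \eqref{eq:rough} for
every $m$.

Put
\[
T_\Sigma:=\Bigl\{\sum_mt_m:\ t_m\in A_m\Bigr\},\qquad
T_\cup:=\bigcup_mA_m\subset T_\Sigma.
\]
Since $\sum_m\E\max_{A_m}|X_t|<\infty$, both sets are compact, and the series
$\sum_mX_{t_m}$ converges uniformly almost surely. So both are GC-sets. Take
$T=T_\Sigma$ if $\phi=g$, and $T=T_\cup$ if $\phi=p$. By \eqref{eq:product},
$\phi_T=\psi$.

We claim that $\rho(T)\le\rho$. This is automatic for $\rho=1$. Otherwise, let
$\rho<\rho'<1$. Property (2) and the inequality
$\min\{u,v\}\le u^{1-\rho'}v^{\rho'}$ give, for $r\ge2$,
\[
\log g_T(r)\le\sum_m\log g_{A_m}(r)
\le C\log r+r^{\rho'}\sum_mm\,h_m^{1-\rho'(1+\kappa_m)}.
\]
The last series converges, because $h_m\ge2^m$ and the exponents are eventually
below a negative constant. This proves the claim.

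Suppose that $\rho>0$. By \eqref{eq:rough} and
Proposition~\ref{prop:differences}, $\phi_T$ is not of class $C^\beta$ on any
interval when $\beta>\nu-1+1/\rho$. This number is $1+1/\rho$ for $g$ and $1/\rho$
for $p$. The positive parts of the theorems now rule out $\rho(T)<\rho$, so
$\rho(T)=\rho$.

Finally, let $\rho=0$. If $\phi_T$ were analytic near some point, Cauchy's
estimates would give $|\Delta_\delta^k\phi_T|\le C^{k+1}k!\,\delta^k$ for all $k$
and all differences taken within a fixed small interval. For infinitely many $m$,
\eqref{eq:rough} would then imply $\delta_m^{-1}\le C^{k_m+1}k_m!$. This
contradicts the choice of $\delta_m$ once $m>C$.
\end{proof}

\appendix
\section{Proof of the corollary and examples}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Realize $Y$ as the isonormal process on a compact set $T\subset H$. If $T$ is a
single point, the claim is clear. Otherwise, the assumption on the increments
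gives $N(T,\eps)\le C\eps^{-2d/\alpha}$ for $\eps\le1$. Thus $T$ and $T\cup(-T)$
have entropy exponent zero. By \eqref{eq:exponents}, both have $\rho=0$, and
Theorem~C applies.
\end{proof}

\begin{example}[Finite-dimensional sets]
For compact $T\subset\R^d$, the integral representation of the Wills functional
\cite{Mou25,DGZ26} gives
\[
f_T(r)=r^d\int_{\R^d}e^{-\pi r^2\operatorname{dist}^2(x,T)}\,dx.
\]
This function is holomorphic in the sector $|\arg r|<\pi/4$. So the loss of
smoothness in Theorem~A can occur only in infinite dimensions.
\end{example}

\begin{example}[The Wiener spiral]
The spiral $S=\{\mathbf 1_{[0,u]}:0\le u\le1\}\subset L^2[0,1]$ lies on the sphere
of radius $1/2$ centered at $\frac12\mathbf 1_{[0,1]}$. By \eqref{eq:sphere} and
Gaussian concentration, $f_T$ is entire for every compact GB-set lying on a
sphere. This explains why the formula for $W(rS)$ in \cite{DGZ26} is entire.
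\end{example}

\begin{example}[Subsets of the Brownian motion body]
The body $\overline{\conv}\,S$ consists of the nonincreasing functions from
$[0,1]$ to $[0,1]$ and has $\rho=2/3$ \cite{DGZ26}. Every closed subset $T$ of it
therefore has $\rho(T)\le2/3$, and $f_T\in C^\beta(0,\infty)$ for all $\beta<5/2$.
Let $B$ be a standard Brownian motion. By Theorem~C, the variable
$\sup_{t\in T}\int_0^1t(u)\,dB_u$ has a density on $(0,\infty)$ that is locally
H\"older of every order less than $1/2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AW01} J.-M. Aza\"is and M. Wschebor, \emph{On the regularity of the
distribution of the maximum of one-parameter Gaussian processes}, Probab. Theory
Related Fields \textbf{119} (2001), 70--98.

\bibitem{Bet92} U. Betke, \emph{Mixed volumes of polytopes}, Arch. Math. (Basel)
\textbf{58} (1992), 388--391.

\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration
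Inequalities}, Oxford Univ. Press, Oxford, 2013.

\bibitem{Cha14} S. Chatterjee, \emph{Superconcentration and Related Topics},
Springer, Cham, 2014.

\bibitem{DL93} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation},
Springer, Berlin, 1993.

\bibitem{DGZ25} M. Dospolova, M. Germanskov, and D. Zaporozhets, \emph{On Steiner
entire function}, arXiv:2507.11626 (2025).

\bibitem{DGZ26} M. Dospolova, M. Germanskov, and D. Zaporozhets, \emph{Regularity
of Gaussian processes, metric entropy and the Wills functional}, arXiv:2611.21460
(2026).

\bibitem{FN95} C. Florit and D. Nualart, \emph{A local criterion for smoothness of
densities and application to the supremum of the Brownian sheet}, Statist. Probab.
Lett. \textbf{22} (1995), 25--31.

\bibitem{KOS08} A. R. Klivans, R. O'Donnell, and R. A. Servedio, \emph{Learning
geometric concepts via Gaussian surface area}, Proc. 49th IEEE Symposium on
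Foundations of Computer Science, 2008, pp. 541--550.

\bibitem{LZN03} N. Lanjri Zadi and D. Nualart, \emph{Smoothness of the law of the
supremum of the fractional Brownian motion}, Electron. Commun. Probab. \textbf{8}
(2003), 102--111.

\bibitem{Lif95} M. A. Lifshits, \emph{Gaussian Random Functions}, Kluwer,
Dordrecht, 1995.

\bibitem{Mou25} J. Mourtada, \emph{Universal coding, intrinsic volumes, and metric
complexity}, J. Eur. Math. Soc. (2025), DOI 10.4171/JEMS/1649; arXiv:2303.07279.

\bibitem{Tsi75} B. S. Tsirelson, \emph{The density of the distribution of the
maximum of a Gaussian process}, Theory Probab. Appl. \textbf{20} (1975), 847--856.

\bibitem{Tsi85} B. S. Tsirelson, \emph{A geometric approach to maximum likelihood
estimation for an infinite-dimensional Gaussian location. II}, Theory Probab.
Appl. \textbf{30} (1986), 820--828.

\end{thebibliography}

\end{document}
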